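# Sharp and Componentwise Bounds for Estimating Sparse and Low Rank Matrices in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the denoising of an $n\times n$ matrix that is both sparse and low-rank, under Gaussian noise. For rank $r$ and $s$ nonzero entries, the oracle inequality of Richard, Savalle and Vayatis has leading constant one and a remainder of order $\min(nr,s\log n)$. We construct a polynomial-time estimator that keeps this guarantee and improves it in two ways. First, it has leading constant one with a remainder governed by the trace norm of a cover of the support. For hidden bands or blocks, this remainder can be $n^{3/2}$ while every tuning of the mixed penalty has error at least of order $n^{5/3}$. Second, for every target, its risk is bounded by a sum over the connected components of the support, each paying the smallest of three costs. Lower bounds for low-degree polynomials match this sum, up to logarithms, for every profile of square blocks. They also show that the leading constant one can itself cost a power of $n$.

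## 1. Introduction

Many matrices in high dimensional statistics have both few nonzero entries and a small rank. Networks made of communities and covariances of grouped variables are typical cases. Richard et al. (2012) proposed to estimate such matrices by penalizing the sum of the $\ell_1$-norm and the trace norm. Their main result is a sharp oracle inequality, that is, one in which the approximation error has coefficient one. Its remainder interpolates between those of the two penalties and is never below the better of them.

Later work explained this limitation. In compressed sensing, combining the two norms does not improve the polynomial order of the number of measurements (Oymak et al., 2015; Kliesch et al., 2019). Better rates are available from intractable procedures, such as tighter atomic norms (Richard et al., 2014) or least squares over structured classes (Klopp et al., 2019). Efficient methods have been analyzed under extra assumptions. Yang et al. (2016) treat one hidden low-rank block with large singular values, after screening rows and columns by their energy as in (Johnstone & Lu, 2009). Several blocks with elevated means can be located above a signal threshold (Chen & Xu, 2016; Cai et al., 2017; Dadon et al., 2023). Oren-Loberman et al. (2026) study the detection of blocks with varying means or variances.

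Here we improve both the oracle inequality of Richard et al. (2012) and the rate it gives at the target. We use polynomial time and make no assumption of signal strength or incoherence. The starting point is that the squared observations carry information about the support even when the signs of the target look random. To obtain the leading constant one, we learn an oversized cover of the support and pay for the energy it misses by shrinking the residual on it. To obtain a componentwise rate, we prevent components of different kinds from interfering with one another.

Section 2 gives the model and examples, and Section 3 states the main result. Lower bounds are in Section 4 and the estimator is in Section 5. Section 6 discusses limitations. The longer proofs are in the Appendix.

## 2. Setup and motivations

### 2.1. Problem formulation and notations

We observe $A=S_0+\epsilon\in\mathbb R^{n\times n}$, where $n\ge2$, $S_0$ is arbitrary and $\epsilon$ has i.i.d. $\mathcal N(0,1)$ entries.

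The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_0$ counts nonzero entries, and $\|\cdot\|_F,\|\cdot\|_*,\|\cdot\|_{op}$ are the Frobenius, trace and operator norms. We write $\circ$ for the entrywise product, $X^{\circ2}=X\circ X$, and $J$ for the all-ones matrix. The maps $\mathrm{ST}_\lambda$ and $\mathrm{SHR}_\lambda$ soft-threshold the entries and the singular values. The letters $c,C$ denote positive absolute constants. Polynomial time means polynomially many arithmetic operations, singular value decompositions and semidefinite programs of polynomial size, treated as exact.

Let $\widehat S_{\tau,\gamma}$ minimize $\|S-A\|_F^2+\tau\|S\|_*+\gamma\|S\|_1$. Suppose $\tau\ge2\alpha\|\epsilon\|_{op}$ and $\gamma\ge2(1-\alpha)\|\epsilon\|_\infty$ for some $\alpha\in[0,1]$. Proposition 1 of Richard et al. (2012) and its proof give, for every $S$,

$$\|\widehat S_{\tau,\gamma}-S_0\|_F^2\le\|S-S_0\|_F^2+\min\Big\{2\tau\|S\|_*+2\gamma\|S\|_1,\ \Big(\tfrac{1+\sqrt2}{2}\tau\sqrt{\operatorname{rank}S}+\gamma\sqrt{\|S\|_0}\Big)^2\Big\}.\tag{1}$$

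The best $\alpha$ is $0$ or $1$, and the remainder then has order

$$R(S)=\min\big\{\sqrt n\|S\|_*,\ \sqrt{\log n}\,\|S\|_1,\ n\operatorname{rank}S,\ \|S\|_0\log n\big\}.$$

A *mask* for $S$ is an entrywise nonnegative matrix $M$ with $M_{ij}\ge1$ whenever $S_{ij}\neq0$. Let $d(M)$ be the maximum of $\sqrt n$ and all row and column sums of $M$, and set

$$\Gamma(S,M)=d(M)\operatorname{rank}S+\sqrt{d(M)}\,\|M\|_\infty\|M\|_*.$$

Rows and columns are both called *vertices*. The nonzero entries of $S_0$ form a bipartite graph on them. Its connected components with at least one edge are the *components* of $S_0$. If component $j$ has $k_j$ vertices, $s_j$ nonzero entries and rank $r_j$, we set

$$\psi_j=\min\{s_j,\ nr_j,\ k_j(r_j+\sqrt n)\}.$$

### 2.2. Main examples

In each example, rows and columns are permuted in an unknown way.

- *Block-diagonal matrices.* For $m$ blocks of side $k\ge\sqrt n$, the indicator of the blocks is a mask with $d(M)=k$, $\|M\|_*=mk$ and $\|M\|_1=mk^2$.

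- *Banded matrices.* If $S_{ij}=0$ for $|i-j|>k$, take $M_{ij}=(2-|i-j|/k)_+$. This Fejér matrix is positive semidefinite, so $\|M\|_*=2n$. Its row sums are at most $4k$.

- *Overlapping communities.* If rectangles $I_j\times I'_j$ cover the support, the sum of their indicators is a mask with $\|M\|_*\le\sum_j\sqrt{|I_j||I'_j|}$.

## 3. Oracle inequality

The following result concerns a single estimator, which is given no information about $S_0$.

**Proposition 1.** *There is a randomized polynomial-time estimator $\widehat S$ such that, for all $S_0$ and $S$,*

$$\mathbb E\|\widehat S-S_0\|_F^2\le\|S-S_0\|_F^2+C\{R(S)+\log n\}.\tag{2}$$

*For every mask $M$ of $S$ and every $T\ge1$, it also satisfies*

$$\mathbb E\|\widehat S-S_0\|_F^2\le\|S-S_0\|_F^2+C\Big\{\sqrt n\|M\|_*+T\,\Gamma(S,M)+\frac{\min(\|M\|_1,\|S-S_0\|_F^2)}{T}+\log n\Big\}.\tag{3}$$

*Finally, summing over the components of $S_0$,*

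$$\mathbb E\|\widehat S-S_0\|_F^2\le C\log^3n\,\Big(1+\sum_j\min\{s_j,\ nr_j,\ k_j(r_j+\sqrt n)\}\Big).\tag{4}$$

Bound (2) retains (1) up to constants in the remainder and an additive $\log n$. Bounds (3) and (4) are the improvements.

Optimizing $T$ in (3) gives a sharp oracle inequality with remainder of order

$$\sqrt n\|M\|_*+\Gamma+\sqrt{\|M\|_1\Gamma}\qquad(S\ne0).$$

For permuted banded matrices with bandwidth and rank $n^{2/3}$, this is $O(n^{3/2})$, whatever the target $S_0$. The remainder in (1) can be of order $n^{5/3}$. Taking instead $T$ proportional to $1/\delta$, with $0<\delta\le1$, gives leading constant $1+\delta$ and remainder of order $\sqrt n\|M\|_*+\Gamma/\delta$.

The sum in (4) never exceeds $\min(\|S_0\|_0,\,n\operatorname{rank}S_0)$, and it can be much smaller. Let $S_0$ be the direct sum of a diagonal matrix of order $n/3$, a dense rank-one block of side $n/3$, and a block of side $n^{0.6}$ and rank $\sqrt n$. With large nonzero entries, (1) gives the trivial order $n^2$, whereas (4) gives $n^{1.1}\log^3n$.

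If $S_0$ is known to lie in a closed convex set, projecting $\widehat S$ onto that set preserves all three bounds.

## 4. Lower bounds on the estimation error

We first check that the gain cannot come from a better analysis of the mixed penalty. The argument adapts that of Oymak et al. (2015) to denoising.

**Proposition 2.** *Let $S_0$ have $s$ nonzero entries of equal modulus, $r$ equal nonzero singular values, and $\|S_0\|_F\ge n$. Put $\beta^2=\min(s,nr)$. With probability at least $1-C/\beta^2$,*

$$\inf_{\tau,\gamma\ge0}\|\widehat S_{\tau,\gamma}-S_0\|_F\ge\beta/32.$$

*Proof.* Let $p=(\tau\|\cdot\|_*+\gamma\|\cdot\|_1)/2$ and $L=(\tau\sqrt n+\gamma n)/2$. Then $p$ is $L$-Lipschitz and $p(S_0)\ge L\beta\|S_0\|_F/n$. Write $\Delta=\widehat S_{\tau,\gamma}-S_0$. The matrix $g=\epsilon-\Delta$ is a subgradient of $p$ at $\widehat S_{\tau,\gamma}$.

Suppose $\|\epsilon\|_F\ge n/2$ and $\|\Delta\|_F\le\beta/32$. Then $L\ge\|g\|_F\ge n/4$, and

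$$\langle g,S_0\rangle\ge p(S_0)-2L\|\Delta\|_F\ge\beta\|S_0\|_F/8.$$

Hence $\langle\epsilon,S_0\rangle\ge\beta\|S_0\|_F/16$. This event does not involve $(\tau,\gamma)$. By Chebyshev's inequality, it and the event $\|\epsilon\|_F<n/2$ have probability at most $C/\beta^2$. $\square$

For example, let $n$ be a power of 8. Take $n^{1/3}$ diagonal blocks, each a large multiple of the Kronecker product of a Hadamard matrix and an all-ones matrix, both of order $n^{1/3}$. Every tuning, even a data-dependent one, has squared error at least $cn^{5/3}$, while (3) gives $Cn^{3/2}$.

We next turn to (4). An estimator has *degree $D$* if its entries are polynomials of degree at most $D$ in $A$. Failure at polylogarithmic degree is standard evidence of computational hardness (Schramm & Wein, 2022), though not a proof of it.

Fix integers $1\le\rho_j\le h_j$ with $\sum_jh_j\le n$. Let $\mathcal B$ be the class of permuted block-diagonal matrices whose $j$-th block has side $h_j$ and rank at most $\rho_j$. Put $\phi_j=\min(h_j^2,h_j\sqrt n,n\rho_j)$. On $\mathcal B$, the sum in (4) is at most $2\sum_j(h_j\rho_j+\phi_j)$.

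**Proposition 3.** *Every estimator has worst-case risk at least $\sum_jh_j\rho_j$ on $\mathcal B$. Moreover, for each $D$ there is a prior on $[0,1]^{n\times n}$, giving $\mathcal B$ mass at least $1-2n^{-2}$, under which every estimator of degree $D$ has risk at least*

$$c(D+2)^{-5}\sum_{j:\,h_j\ge18\log n}\phi_j.$$

The omitted blocks satisfy $\phi_j\le18h_j\rho_j\log n$. In this sense (4) is optimal up to logarithms for every profile $(h_j,\rho_j)$, and so is the remainder $n^{3/2}$ in the banded example.

The last result shows that the term divided by $T$ in (3) reflects a real obstruction.

**Proposition 4.** *Let $n$ be a tenth power. For each $D$ there is a random pair $(S_0,S)$ with the following properties. The matrix $S$ is permuted block-diagonal, with $n^{1/5}$ blocks of rank at most $\sqrt n$. With probability $1-o(1)$, these blocks have sides at most $2n^{4/5}$. Every estimator $\widetilde S$ of degree $D$ satisfies*

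$$\mathbb E\|\widetilde S-S_0\|_F^2\ge\mathbb E\|S-S_0\|_F^2+(D+2)^{-C}n^{8/5}.$$

For such $S$, (3) gives leading constant $1+\delta$ with remainder $O(n^{3/2}/\delta)$. Exhaustive aggregation over partitions gives leading constant one with remainder $O(n^{3/2})$, by (5) and (6) below. Thus sharpness costs nothing statistically here, but costs a power of $n$ at low degree.

## 5. Algorithms

Throughout, $\kappa$ is a sufficiently large absolute constant and $\lambda_0=\kappa\sqrt{\log n}$.

### 5.1. Splitting and aggregation

Draw $G_1,\dots,G_7$ with i.i.d. $\mathcal N(0,7)$ entries and let $\bar G$ be their mean. The matrices $A_i=A+G_i-\bar G$ are independent Gaussian observations of $S_0$, with variance $\sigma^2=7$.

To *aggregate* candidates $Z_1,\dots,Z_N$ using $A_i$ is to average them with weights proportional to $\exp(-\|A_i-Z_a\|_F^2/4\sigma^2)$. For fixed candidates, the risk of the result is at most

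$$\min_a\|Z_a-S_0\|_F^2+4\sigma^2\log N\tag{5}$$

(Leung & Barron, 2006; Dalalyan & Tsybakov, 2008).

Our estimator $\widehat S$ aggregates the following candidates using $A_7$:

- the matrices $0$, $A_1$, $\mathrm{SHR}_{\kappa\sqrt n}(A_1)$ and $\mathrm{ST}_{\lambda_0}(A_1)$;
- both outputs of Algorithm 1, for all powers of two $T,d,L_1,L_*\in[1,16n^3]$ with $T\ge8$ and $d\ge\sqrt n$;
- the output of Algorithm 3.

### 5.2. Masked shrinkage

Let $\mathcal K$ be the set of entrywise nonnegative $V$ with row and column sums at most $Td$, with $\|V\|_1\le TL_1$, and with $\|V\|_*\le TL_*$. Put

$$f(V)=\tfrac12\langle(J-V)_+^{\circ2},A_1^{\circ2}\rangle.$$

The loop below is a concave-convex procedure (Yuille & Rangarajan, 2003). We only need an approximate stationary point, as in the learning of monotone links (Kalai & Sastry, 2009).

**Algorithm 1** Masked shrinkage

1. Let $V_0$ minimize $f$ on $\mathcal K$. Write $W_t=\min(V_t,1)$, entrywise.
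2. Let $V_{t+1}$ minimize $f(V)+\sigma^2\langle J-W_t,V\rangle$ on $\mathcal K$. Repeat until $\|W_{t+1}-W_t\|_F\le1/(TL_*)$, and set $W=W_{t+1}$.
3. With $\lambda=\kappa\sqrt{Td}$, let $\widehat Z$ minimize
$$\langle W,(Z-A_2)^{\circ2}\rangle+\tfrac12\langle J-W,Z^{\circ2}\rangle+2\lambda\|Z\|_*.$$
4. Return $W\circ(\theta A_3+(1-\theta)\widehat Z)$ for $\theta=0$ and for $\theta=6/(T-1)$.

### 5.3. Ordering and tiling

Algorithm 2 orders the vertices so that components tend to occupy intervals. Its first step uses the random removal of robust PCA (Xu et al., 2013). Its semidefinite programs use spreading constraints (Even et al., 2000).

We round with the following fact (Bartal, 1996; Călinescu et al., 2004). For a pseudometric $\delta$ on at most $2n$ points, one can sample in polynomial time a partition into parts of diameter at most $1/2$ that separates each pair $a,b$ with probability at most $C\delta(a,b)\log n$.

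**Algorithm 2** Ordering with budget $B$

1. Let $F$ be the set of all columns. Suppose the submatrix $(A_2)_F$ has $q>12B/n$ singular values above $2\kappa\sqrt n$, and let $V$ hold the corresponding right singular vectors. Delete one column $b$ from $F$, chosen with probability $\|V_{b\cdot}\|^2/q$. Repeat until $q\le12B/n$.
2. Let $\Pi$ project onto the $q$ corresponding left singular vectors at termination. Delete every $b\in F$ with
$$\|(I-\Pi)(A_3)_b\|^2-\sigma^2(n-q)>2\kappa\sqrt{n\log n}.$$
3. Run Steps 1 and 2 on the transposes of the full matrices. Let $Q$ be the set of deleted rows and columns.
4. For $0\le\ell\le\lceil\log_22n\rceil$, consider positive semidefinite $H\in[0,1]^{Q\times Q}$ with unit diagonal and row sums at most $2^\ell$, such that $1-H$ is a pseudometric. Maximize $\sum H_{ab}((A_4)_{ab}^2-\sigma^2)$, where the sum is over rows $a$ and columns $b$ in $Q$. Sample a partition from $1-H$.
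5. Order $Q$ lexicographically by these partitions, starting from the largest $\ell$. Append the other vertices.

An order defines *tiles*, as for hierarchical matrices (Hackbusch, 1999). For a row and a column, take the largest $h$ such that the dyadic intervals of length $2^h$ containing their positions are neither equal nor adjacent. Take $h=0$ if there is none. Their tile consists of the rows of the first interval and the columns of the second, and has *side* $2^h$. The tiles partition the entries.

**Algorithm 3** Componentwise estimation

1. Join row $a$ to column $b$ if $|(A_1)_{ab}|>\lambda_0$. Call the connected components of this graph *cells*.
2. On each cell with $q\ge2$ vertices, apply $\mathrm{ST}_{\lambda_0}$ and $\mathrm{SHR}_{\kappa\sqrt q}$ to the submatrix of $A_2$. Aggregate the two using $A_6$.
3. From a Hadamard matrix, obtain at most $4n$ assignments $\omega$ of signs to cells, such that any two cells have opposite signs in exactly half of them.
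4. For each $\omega$, form versions of $A_2,\dots,A_6$ in which entries joining vertices of equal sign are replaced by fresh $\mathcal N(0,\sigma^2)$ noise. With these versions, for each power of two $B\in[n,10\kappa^2n^3]$, run Algorithm 2 and apply $\mathrm{SHR}_{\kappa\sqrt{\mathrm{side}}}$ to each tile of $A_5$. Aggregate these estimates and $0$ using $A_6$, to get $\widehat X^\omega$.
5. Return the sum of the cell estimates and twice the average of the $\widehat X^\omega$.

## 6. Discussion

*Noise.* Inequality (1) holds for any noise once the penalties dominate it. Our bounds are in expectation, and the splitting step requires Gaussian noise of known variance.

*Remaining gaps.* In the setting of Proposition 4, (3) reduces the sharp remainder from $n^{17/10}$ to $n^{33/20}$, while the lower bound is $n^{8/5}$. We do not know the correct exponent. We also do not claim that (4) is optimal for very elongated components.

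*Optimization.* The estimator is much heavier than the mixed penalty, and its output need not itself be sparse or low-rank. We have not evaluated it numerically.

## Appendix A. Proof of Prop. 1, bounds (2) and (3)

The first lemma is a weighted form of the argument of Koltchinskii et al. (2011). It also holds for rectangular matrices.

**Lemma 1.** *Let $W$ have entries in $[0,1]$, let $\lambda>0$, and set*

$$\mathcal D(Z)=\langle W,(Z-S_0)^{\circ2}\rangle+\tfrac12\langle J-W,Z^{\circ2}\rangle.$$

*If $\widehat Z$ minimizes $\mathcal D(Z)-2\langle N,Z\rangle+2\lambda\|Z\|_*$, then for all $S$,*

$$\mathcal D(\widehat Z)\le\mathcal D(S)+24\lambda^2\operatorname{rank}S+4\|\mathrm{SHR}_\lambda(N)\|_F^2.$$

*Proof.* Put $\Delta=\widehat Z-S$. The quadratic part of $\mathcal D$ has weights at least $1/2$. By optimality and monotonicity of the subdifferential, every $G\in\partial\|S\|_*$ satisfies

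$$\mathcal D(\widehat Z)-\mathcal D(S)\le2\langle N-\lambda G,\Delta\rangle-\tfrac12\|\Delta\|_F^2\le2\|N-\lambda G\|_F^2.$$

Let $S=U\Sigma V^\top$ be a compact SVD of rank $r$. The matrix $N'=N-\mathrm{SHR}_\lambda(N)$ has operator norm at most $\lambda$, so we may take

$$G=UV^\top+(I-UU^\top)N'(I-VV^\top)/\lambda.$$

Then $\|N'-\lambda G\|_F\le(1+\sqrt2)\lambda\sqrt r$, and the claim follows. $\square$

A Gaussian noise matrix $N$ with variance $\sigma^2$ and sides at most $q$ satisfies $\mathbb E\|\mathrm{SHR}_{\kappa\sqrt q}(N)\|_F^2\le Cq$, by concentration of its operator norm. The case $W=J$ therefore gives, for all $X$ and $Y$,

$$\mathbb E\|\mathrm{SHR}_{\kappa\sqrt q}(X+N)-X\|_F^2\le\|Y-X\|_F^2+Cq(\operatorname{rank}Y+1).\tag{6}$$

We also use Theorem 3.1 of Bandeira & van Handel (2016). For a fixed $b$ and a standard Gaussian $G$,

$$\mathbb E\|b\circ G\|_{op}\le C\Big(\max_i\|b_{i\cdot}\|+\max_j\|b_{\cdot j}\|+\|b\|_\infty\sqrt{\log n}\Big).\tag{7}$$

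**Lemma 2.** *Let $N$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries and let $X$ be fixed. Then*

$$(X+N)^{\circ2}-\sigma^2J=P+\Xi,\qquad\tfrac12X^{\circ2}\le P\le\tfrac32X^{\circ2},$$

*where $\Xi$ has independent centered entries. For fixed $M\in[0,1]^{n\times n}$, we have $\mathbb E\|M\circ\Xi\|_{op}\le C\sqrt{d(M)}$. The same holds after multiplying the entries of $\Xi$ by independent signs.*

*Proof.* Entrywise, put $P=X^2+2XN\mathbf 1\{|N|\le|X|/4\}$. The remainder $\Xi$ is centered by symmetry, and $|\Xi|\le9N^2+\sigma^2$.

Symmetrize with Gaussian multipliers and apply (7) conditionally on $\Xi$. Write $d=d(M)\ge\sqrt n$. The last term of (7) has expectation at most $C\log^{3/2}n\le C\sqrt d$. Each squared row or column norm of $M\circ\Xi$ has mean at most $Cd$ and fourth central moment at most $Cd^2$. Their expected maximum is thus at most $Cd+C(nd^2)^{1/4}\le Cd$. $\square$

By (5), it suffices to find one suitable candidate for each bound.

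**Bound (2).** Apply (1) to the two thresholding candidates, with $\alpha=1$ and $\alpha=0$. Its condition fails with probability at most $n^{-10}$. Both candidates are within distance $Cn\sqrt{\log n}$ of $A_1$, so failure contributes $O(1)$ to the risk.

**Bound (3).** If $S=0$, use the zero candidate. If $T>n^2$ or $\|M\|_*>n^2$, use $A_1$. Otherwise replace $T$ by a power of two in $[8T,16T)$. Let $d,L_1,L_*$ be $d(M),\|M\|_1,\|M\|_*$ rounded up to powers of two. These values lie in the grid, and $TM\in\mathcal K$.

*Step 1: termination and stationarity.* Let $g(V)=\frac{\sigma^2}2\|(J-V)_+\|_F^2$. It is convex with a $\sigma^2$-Lipschitz gradient, and $\nabla g(V_t)=-\sigma^2(J-W_t)$. Hence

$$g(V_{t+1})\ge g(V_t)+\langle\nabla g(V_t),V_{t+1}-V_t\rangle+\tfrac{\sigma^2}2\|W_{t+1}-W_t\|_F^2.$$

Each iteration therefore decreases $f-g$ by at least the last term. Since $V_0$ minimizes $f$ and $0\le g\le\sigma^2n^2/2$ on $\mathcal K$, there are at most $(nTL_*)^2+1$ iterations.

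Let $V$ be the last iterate. Its optimality condition and the stopping rule give

$$\langle TM-V,\ (J-W)\circ(A_1^{\circ2}-\sigma^2J)\rangle\le2\sigma^2,\tag{8}$$

because $\mathcal K$ has Frobenius diameter at most $2TL_*$.

*Step 2: missed energy.* Let $\Omega$ be the indicator of the support of $S$, and put

$$e_{\rm in}=\langle\Omega\circ(J-W),S_0^{\circ2}\rangle,\qquad e_{\rm out}=\langle(J-\Omega)\circ W,S_0^{\circ2}\rangle.$$

We have $V\circ(J-W)=W\circ(J-W)$. Entrywise, $(TM-W)(1-W)$ is at least $(T-1)(1-W)$ on the support of $S$, and at least $-W$ elsewhere. So (8) and Lemma 2 give

$$\tfrac{T-1}2e_{\rm in}-\tfrac32e_{\rm out}\le\zeta,$$

$$\zeta=2\sigma^2+T|\langle M,\Xi\rangle|+T|\langle W,M\circ\Xi\rangle|+|\langle W\circ(J-W),\Xi\rangle|.$$

Both $W$ and $W\circ(J-W)$ have the form $\varphi(V)$, where $\varphi$ acts entrywise, is 1-Lipschitz and vanishes at zero. For $N$ with independent centered entries, symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12) give

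$$\mathbb E\sup_{V\in\mathcal K}|\langle\varphi(V),N\rangle|\le4TL_*\,\mathbb E\|\varsigma\circ N\|_{op},$$

where $\varsigma$ is a matrix of independent signs. Apply this with $N=M\circ\Xi$ and $N=\Xi$, using Lemma 2 for $M/\|M\|_\infty$ and $J$. Since also $\mathbb E|\langle M,\Xi\rangle|\le C\|M\|_F\le CL_*$, we obtain

$$2e_{\rm in}\le\frac{6e_{\rm out}+4\zeta}{T-1},\qquad\frac{\mathbb E\zeta}{T-1}\le CL_*\big(\sqrt n+T\|M\|_\infty\sqrt d\big).\tag{9}$$

*Step 3: the low-rank fit.* Condition on $W$, and put $N=W\circ(A_2-S_0)$. By (7), $\mathbb E\|N\|_{op}\le C\sqrt{Td}$. Gaussian concentration and $d\ge\sqrt n$ give $\mathbb E\|\mathrm{SHR}_\lambda(N)\|_F^2\le Cne^{-c\sqrt n}\le C$. Lemma 1 yields

$$\mathbb E\,\mathcal D(\widehat Z)\le\mathcal D(S)+CTd\operatorname{rank}S.$$

*Step 4: shrinking the residual.* The error of the output is

$$(1-\theta)W\circ(\widehat Z-S_0)-(J-W)\circ S_0+\theta W\circ(A_3-S_0).$$

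The last term is centered given the others. By convexity of the square and Step 3, the risk given $W$ is at most

$$(1-\theta)\langle W,(S-S_0)^{\circ2}\rangle+\langle J-W,\tfrac12S^{\circ2}+S_0^{\circ2}\rangle+CTd\operatorname{rank}S+\sigma^2\theta^2TL_1.$$

Entrywise, $\frac12S^2+S_0^2\le(S-S_0)^2+2\Omega S_0^2$. Also $\langle W,(S-S_0)^{\circ2}\rangle\ge e_{\rm out}$. The risk given $W$ is therefore at most

$$\|S-S_0\|_F^2+2e_{\rm in}-\theta e_{\rm out}+CTd\operatorname{rank}S+\sigma^2\theta^2TL_1.$$

Now insert (9) and take expectations. For $\theta=6/(T-1)$, the terms in $e_{\rm out}$ cancel and the last term is at most $CL_1/T$. For $\theta=0$, use $e_{\rm out}\le\|S-S_0\|_F^2$. The better of the two candidates gives (3). $\square$

## Appendix B. Proof of Prop. 1, bound (4)

We analyze Algorithm 3 and write $\psi=\sum_j\psi_j$. By (6) with $Y=X$, the cell and tile estimates have total risk at most $Cn^2$, whatever the cells and the order. We may therefore discard events of probability $O(n^{-10})$ determined by the observations used to construct these.

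*Step 1: large entries.* Condition on $A_1$, and assume $\|A_1-S_0\|_\infty\le\lambda_0$. Each cell with an edge then lies in one component, and entries of $S_0$ between distinct cells have modulus at most $2\lambda_0$.

Consider a cell in component $j$ with $q$ vertices and $s'\ge1$ nonzero entries. Its two candidates have risks at most $Cs'\log n$ and $Cqr_j$. By (5), the cells of component $j$ contribute at most $C\min(s_j\log n,k_jr_j)\le C\psi_j\log n$.

For an assignment $\omega$, the modified matrices are independent Gaussian observations of

$$X^\omega_{ab}=(S_0)_{ab}(1-\omega_a\omega_b)/2.$$

Twice the average of the $X^\omega$ is the part of $S_0$ between cells; this is the usual decoupling identity. By convexity, it remains to estimate each $X=X^\omega$ with risk $C(1+\psi)\log^3n$. Note that $X$ has rank at most $2r_j$ on component $j$.

Give a component type 1, 2 or 3 according to the first term that attains the minimum in $\psi_j$. Split $X=X_1+X_2+X_3$ accordingly. Then $\|X_1\|_F^2\le4\lambda_0^2\psi$. If all components have type 1, the zero candidate suffices.

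Otherwise $\psi\ge n$. This is clear for type 2, and for type 3 it follows from $k_j\sqrt n<s_j\le k_j^2$. Let $B$ be $(1+4\lambda_0^2)\psi$ rounded up to a power of two. Moving the singular values of $X_1$ above $\sqrt n$ into $X_2$ gives

$$X=L+E+X_3,\qquad\operatorname{rank}L\le p:=3B/n,\qquad\|E\|_{op}\le\sqrt n,\qquad\|E\|_F^2\le B.$$

The set $G$ of nonzero columns of $X_3$ has size at most $B/\sqrt n$.

*Step 2: few vertices are deleted.* Put $\lambda=\kappa\sqrt n$ and $N=A_2-X$, and assume $\sqrt n+\|N\|_{op}\le\lambda$. In one pass of the first step of Algorithm 2, let $U\Sigma V^\top$ be the part of the SVD above $2\lambda$. The rows of $V$ outside $G$ form the matrix

$$(L+E+N)_{F\setminus G}^\top\,U\Sigma^{-1}.$$

Its singular values are at most 1, and all but at most $p$ of them are at most $1/2$. Its squared Frobenius norm is thus at most $p+q/4\le q/2$. Each deletion hits $G$ with conditional probability at least $1/2$, so the expected number of deletions is at most $2|G|$.

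At termination, $\operatorname{rank}\Pi\le4p$, and $Z=(I-\Pi)X_F$ has operator norm at most $3\lambda$. Hence $(I-\Pi)L_{F\setminus G}$ has operator norm at most $4\lambda$, and

$$\|Z_{F\setminus G}\|_F\le4\lambda\sqrt p+\sqrt B\le C\sqrt B.$$

Put $\eta=\kappa\sqrt{n\log n}$. By Gaussian and chi-square tail bounds, with probability $1-O(n^{-10})$ every statistic in the second step of Algorithm 2 is within $\frac12\|Z_b\|^2+\eta$ of $\|Z_b\|^2$. Deleted columns then have $\|Z_b\|^2\ge2\eta/3$, so there are at most $|G|+CB/\eta$ of them. Retained columns have $\|Z_b\|^2\le6\eta$, so their squared norms sum to at most $CB+6\eta|G|\le CB\sqrt{\log n}$.

The same holds for rows. Let $X^Q$ keep the entries of $X$ whose two vertices are in $Q$. Every other entry lies in a retained column or a retained row. Thus there is $Y_*$ of rank at most $8p$ with

$$\|X-X^Q-Y_*\|_F^2\le CB\sqrt{\log n},\qquad\text{and}\qquad\mathbb E|Q|\le CB/\sqrt n.\tag{10}$$

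*Step 3: little energy is cut.* Let $H$ be the optimizer at level $\ell$. For each component with $k_j\le2^\ell$, change $H$ to 1 on pairs inside it and to 0 on pairs leaving it. The result $H'$ is a direct sum of all-ones matrices and a principal submatrix of $H$, so it is feasible.

Both matrices have trace norm $|Q|$, and $X$ vanishes on the pairs set to 0. Optimality of $H$ and Lemma 2, applied to $A_4$, give

$$\tfrac12\sum_{j:\,k_j\le2^\ell}\ \sum_{(a,b)\text{ in }j}(1-H_{ab})(X^Q_{ab})^2\le2|Q|\,\|\Xi\|_{op}.\tag{11}$$

The right side has expectation at most $CB$, since $\Xi$ is independent of $Q$.

Let $X_{[\ell]}$ be the part of $X^Q$ on components of type 2 or 3 with $2^{\ell-1}<k_j\le2^\ell$. Let $\mathcal P_\ell$ be the common refinement of the partitions at levels $\ell$ and above. Its parts are intervals of the order. They have length at most $2^{\ell+1}$, because $H\ge1/2$ within a part at level $\ell$.

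Let $e_\ell$ be the sum of the squared entries of $X_{[\ell]}$ that $\mathcal P_\ell$ separates. Using (11) and the rounding guarantee at each level,

$$\mathbb E\sum_\ell e_\ell\le CB\log^2n.$$

Remove the separated entries from $X_{[\ell]}$. The result is block-diagonal, so it has an SVD whose terms each lie in one part. Truncate this SVD at rank $\operatorname{rank}X_{[\ell]}$ to obtain $Y_\ell$. By the Eckart–Young theorem and the triangle inequality, $\|Y_\ell-X_{[\ell]}\|_F^2\le4e_\ell$. Different levels use disjoint rows. With (10) and $\|X_1\|_F^2\le B$, the matrix $Y=Y_*+\sum_\ell Y_\ell$ therefore satisfies

$$\mathbb E\|Y-X\|_F^2\le CB\log^2n.$$

*Step 4: the cost of the tiles.* Consider a matrix whose nonzero rows and columns lie in an interval of length $k$. It meets only tiles of side $2^h\le k$. Each dyadic interval of length $2^h$ supplies the rows of at most six tiles of that side. So the matrix meets at most $6(k/2^h+2)$ such tiles, and the sides of all tiles it meets sum to at most $Ck\log n$.

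Apply this to the rank-one terms of $Y$, and to $J$. Since $k_jr_j\le2\psi_j$ for types 2 and 3,

$$\sum_{\text{tiles}}\mathrm{side}\cdot(\operatorname{rank}Y_{\text{tile}}+1)\le C\log n\,\Big(n(p+1)+\sum_{\text{types }2,3}k_jr_j\Big)\le CB\log n.$$

The order and $Y$ are independent of $A_5$. By (6), the tile estimate has risk at most $CB\log^2n\le C\psi\log^3n$. Aggregation adds $O(\log n)$, which proves (4). $\square$

## Appendix C. Proofs of Props. 3 and 4

We use Theorem 2.2 of Schramm & Wein (2022). Fix an entry $x$ of a random bounded $S_0$. Every polynomial of degree at most $D$ in $A$ estimates $x$ with mean squared error at least

$$\mathbb Ex^2-\sum_G\operatorname{cum}(G)^2.\tag{12}$$

Here $G$ ranges over multisets of at most $D+1$ entries that contain $x$, and $\operatorname{cum}(G)$ is their joint cumulant. We have dropped the factorial denominators of that theorem.

View $G$ as a bipartite multigraph with $u$ edges and $v$ vertices, and put $\bar D=D+2$. Under both priors below, vertex-disjoint sets of entries are independent, so only connected $G$ contribute. We use three facts.

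- There are at most $(2n)^{v-2}\bar D^{2(u-1)}$ such multigraphs, and $2\le v\le u+1$.
- The formula expressing a cumulant through products of moments has coefficients of total modulus at most $\bar D^{u-1}$.
- If connected subgraphs with $v_1,v_2,\dots$ vertices cover $G$, then $\sum_i(v_i-1)\ge v-1$.

**Proposition 3.** The class $\mathcal B$ contains a linear space of dimension $\sum_jh_j\rho_j$, obtained by using only $\rho_j$ rows of each block. This proves the first claim.

For the second, we adapt the planted-block calculations of Schramm & Wein (2022) and Luo & Gao (2024) to unequal sizes. For each $j$ with $h_j\ge18\log n$, put

$$t_j=\min(h_j,\sqrt n),\qquad q_j=\min(\rho_j,\lfloor h_j/t_j\rfloor).$$

Then $q_jt_j^2\ge\phi_j/2$. Create $q_j$ labels, each of probability $t_j/2n$. Give the vertices independent labels, leaving them unlabeled with the remaining probability. Set an entry to $a$ if its vertices share a label, and to 0 otherwise.

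By Chernoff's bound, the labels of block $j$ take more than $h_j$ rows or more than $h_j$ columns with probability at most $2e^{-h_j/6}$. Hence $S_0\in\mathcal B$ with probability at least $1-2n^{-2}$.

Let $\vartheta$ be the sum of the squared label probabilities and let $\bar p=1/(2\sqrt n)$, so that $\vartheta\le\bar p/2\le1/4$. A connected multigraph with $u'$ edges and $v'$ vertices has moment at most $a^{u'}(\vartheta/\bar p)\bar p^{\,v'-1}$. Hence

$$|\operatorname{cum}(G)|\le\bar D^{u-1}a^u\vartheta\,\bar p^{\,v-2}.$$

Take $a^2=\bar D^{-5}/2$. Since $2n\bar p^2\le1$, the sum in (12) is at most

$$a^2\vartheta^2\sum_{u\ge1}(\bar D^5a^2)^{u-1}\le a^2\vartheta/2.$$

As $\mathbb Ex^2=a^2\vartheta$, the total risk is at least $n^2a^2\vartheta/2=a^2\sum_jq_jt_j^2/8$. $\square$

**Proposition 4.** Put $m=n^{1/5}$, $\rho=\sqrt n$ and $\nu=\theta/m$, with $\theta\in(0,1)$ chosen below. Give each vertex $w$ an independent uniform label in $\{1,\dots,m\}$, and independent signs $\xi_{w,t}$ indexed by *colors* $t\le\rho$.

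For an entry $e=(i,j)$, let $\eta_{e,t}=\xi_{i,t}\xi_{j,t}$ if the two labels agree. Otherwise let $\eta_{e,t}$ be a fresh sign. Set

$$(S_0)_e=\sqrt{\nu/\rho}\,\sum_t\eta_{e,t},$$

and let $S$ keep the entries whose labels agree. Then $S$ has the stated structure, $\mathbb Ex^2=\nu$, and $\mathbb E\|S-S_0\|_F^2=n^2\nu(1-1/m)$.

Expand $\operatorname{cum}(G)$ multilinearly over colorings of its edges. Terms in which all pairs $(e,t)$ coincide occur only when $v=2$. They vanish for $u=1$, and total at most $\bar D^u\nu^{u/2}$ otherwise.

Consider any other term. Suppose $e$ is a bridge in the simple graph formed by the edges of color $t$. Then $\eta_{e,t}$ is independent of the other distinct variables in the term. Indeed, given the labels, it is either a fresh sign or can be flipped alone by flipping $\xi_{\cdot,t}$ on one side of the bridge. Such a term vanishes.

In a nonzero term, every color therefore contains a cycle of length at least four. These cycles are edge-disjoint in $G$, so the number of colors is at most

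$$\chi=\min(u/4,\ u-v+1).$$

There are at most $\bar D^u\rho^\chi$ such colorings.

To bound one term, write the moment generating function of its distinct variables as

$$\prod_{e,t}\cosh z_{e,t}\cdot\Phi(z),\qquad\Phi(z)=\mathbb E\prod_{e,t}(1+\eta_{e,t}\tanh z_{e,t}).$$

The term involves at least two distinct variables, so it is a derivative of $\log\Phi$ at zero. A product of distinct $\eta$'s has conditional mean zero unless each of its edges joins equal labels. For a connected subgraph with $v'$ vertices, this has probability $m^{1-v'}$. Since $|\tanh^{(j)}(0)|\le j!$, the last two facts above bound the term by $\bar D^{2u}m^{1-v}$.

Put $y=2n/m^2$, so that $\nu y/\rho\le2\theta$ and $\nu^4y^3/\rho^2=8\theta^4$. Using $v-2\le u-\chi$, the contribution of these colorings to (12), for given $(u,v)$, is at most

$$\bar D^{Cu}m^{-2}y^{v-2}\nu^u\rho^{2\chi-u}\le\bar D^{Cu}m^{-2}\Big(\frac{\nu y}\rho\Big)^{u-4\chi}\Big(\frac{\nu^4y^3}{\rho^2}\Big)^{\chi}\le m^{-2}(2\bar D^C\theta)^u.$$

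After enlarging $C$, the whole sum in (12) is at most $m^{-2}\sum_{u\ge2}(\bar D^C\theta)^u$. This is at most $\nu/(2m)$ when $\theta=\bar D^{-C'}$ with $C'$ large enough. The excess risk is then at least $n^2\nu/(2m)=\theta n^{8/5}/2$. $\square$
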